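# A SHORT PROOF OF THE UNBLOCKING THEOREM FOR WARMSTARTED INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warmstarted Interior Point Method (IPM) can stall because its Newton direction leaves the positive orthant. For convex quadratic programs with a full row rank constraint matrix and a strictly feasible primal-dual point, Gondzio and Grothey [*SIAM J. Optim.*, 19 (2008), pp. 1184–1210] showed that mild blocking can be removed. Suppose that the starting point is bounded and well centered, that the barrier target is below half its centrality bound, and that the full Newton step violates nonnegativity by at most a sufficiently small $l$. Then a perturbation of the starting point of size $\mathcal O(l)$ makes the full step feasible. Their proof uses sensitivity analysis and a Taylor estimate. We give a short proof that needs no derivatives. Each pair $(x_i,z_i)$ is multiplied by a common factor, which is found from one scalar equation. The constants are explicit, and the matrix of the augmented system is unchanged by the perturbation. Combined with Hoffman's error bound, the same argument shows that the theorem holds, with other constants, without the strictly feasible point.

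**Key words.** interior-point methods, warm-start, unblocking, quadratic programming

**AMS subject classifications.** 90C51, 90C20, 65K05

## 1. Introduction.

When a sequence of related optimization problems is solved by an Interior Point Method (IPM), it is natural to start each solve from an iterate of the previous one. Such an iterate usually lies near the boundary of the positive orthant. The Newton direction for the new problem may then cross that boundary, so that only part of the step can be taken. This is known as *blocking*.

Many ways to avoid or repair blocking have been proposed [1, 2, 4, 5, 8, 10]. We are concerned with the main theoretical result of Gondzio and Grothey [5, Theorem 1], which we call the *unblocking theorem*. Under the assumptions summarized in the abstract, it says that a Newton step which overshoots the boundary by at most a small $l$ can be made feasible by moving the starting point. The bound $\mathcal O(l)$ on this move is established in their proof and stated just after it. We treat that bound as part of the theorem, since otherwise one could simply jump to the central path.

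The proof in [5], the only one we are aware of, differentiates the Newton direction with respect to the starting point. It then solves the linearized problem and controls the linearization error. Our observation is that the nonlinear problem can be solved exactly, and with less work. We first choose the point where the step should land, and then rescale the starting point so that the step lands there. The argument uses only linear algebra and the intermediate value theorem.

Section 2 fixes the notation. Section 3 describes earlier work and what we take from it. The proof is given in section 4, together with an extension to problems that have no strictly feasible point. Section 5 contains a small example, and section 6 concludes.

## 2. Notation and background.

We consider the quadratic program

$$
\min\; c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\quad x\ge0. \tag{1}
$$

Throughout, $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has full row rank. We write $e$ for the vector of ones, $X,Z,S$ for the diagonal matrices formed from vectors $x,z,s$, and $\|\cdot\|$ for the maximum norm. The primal and dual equality constraints define the affine space

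$$
\mathcal F=\{(u,w,v):\ Au=b,\ \ -Qu+A^Tw+v=c\}.
$$

A point of $\mathcal F$ is *feasible* if $u,v\ge0$, and *strictly feasible* if $u,v>0$.

A *starting point* is any $(x,y,z)$ with $x,z>0$. It need not lie in $\mathcal F$. Given a target $\mu^+\ge0$ for the barrier parameter, the Newton direction solves

$$
\begin{aligned}
-Q\Delta x+A^T\Delta y+\Delta z&=c+Qx-A^Ty-z,\\
A\Delta x&=b-Ax,\\
Z\Delta x+X\Delta z&=\mu^+e-XZe.
\end{aligned} \tag{2}
$$

We call $(x+\Delta x,\,y+\Delta y,\,z+\Delta z)$ the *Newton point*. Lemma 1 below shows that it is well defined and independent of $y$. We may therefore speak of the Newton point of $(x,z)$, and write $\Delta x(x,z)$ and $\Delta z(x,z)$. The target $\mu^+$ stays fixed when the starting point is perturbed.

Fix constants $\mu,\gamma,b_u>0$. For $l>0$, the hypotheses of the unblocking theorem are

$$
x_iz_i\ge\gamma\mu,\qquad 0<x_i,z_i\le b_u\quad(i=1,\dots,n),\qquad 0\le\mu^+\le\tfrac12\gamma\mu, \tag{3a}
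$$

$$
x+\Delta x\ge-le,\qquad z+\Delta z\ge-le. \tag{3b}
$$

In [5] it is also assumed that $x^Tz/n=\mu$ and that $\mu^+<\frac12\gamma\mu$. We need neither of these additional conditions.

## 3. Earlier approaches.

Following [5], one may distinguish techniques that modify the stored iterate in advance from those that react once blocking occurs. Among the former are the least squares and Newton corrections of [10] and the convex combination with a cold start point in [8]. The smoothing operator of [2] also belongs here. Like our construction, it adjusts each primal-dual pair by solving a scalar quadratic equation, but its purpose is to restore centrality. Among the latter are the split directions of [4]. A different route is the penalty reformulation of [1].

The work closest to ours is the original proof in [5, section 4], which has four stages.

(i) *Sensitivities.* System (2) is differentiated, and unblocking to first order is expressed as a system of linear equations and inequalities.

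(ii) *Choice of a destination.* The Newton point is moved a short way towards a strictly feasible point.

(iii) *Solution of the linearized system.* The Newton direction is bounded from above. For each $i$, one of $|\Delta x_i|,|\Delta z_i|$ is bounded from below, and this determines whether $z_i$ or $x_i$ is perturbed.

(iv) *Control of the remainder.* Differentiability gives a radius within which the linearization error is harmless. The threshold for $l$ depends on this radius, which has to be uniform over the starting points.

We keep the idea of stage (ii), which is due to Gondzio and Grothey, and replace the other three stages by one scalar equation. Two further ingredients are standard: the proof that (2) is nonsingular (see, e.g., [9]), and the description of an iterate by the ratios $x_i/z_i$ and the products $x_iz_i$ (see, e.g., [7]). Our perturbation changes the products and preserves the ratios.

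## 4. Unblocking by rescaling.

### 4.1. The Newton point.

We begin by restating (2) in terms of the point it leads to.

**LEMMA 1.** *For $x,z>0$, system* (2) *has a unique solution. The Newton point is the only $(u,w,v)\in\mathcal F$ that satisfies*

$$
\frac{u_i}{x_i}+\frac{v_i}{z_i}=1+\frac{\mu^+}{x_iz_i},\qquad i=1,\dots,n. \tag{4}
$$

*Proof.* Substitute $(\Delta x,\Delta y,\Delta z)=(u-x,\,w-y,\,v-z)$. The first two equations of (2) say that $(u,w,v)\in\mathcal F$. The third, divided componentwise by $x_iz_i$, is (4).

System (2) is square, so it remains to show that a solution $(t_x,t_y,t_z)$ of the homogeneous system is zero. Its equations give

$$
0\le t_x^TQt_x=t_x^Tt_z=-t_x^TX^{-1}Zt_x .
$$

Hence $t_x=0$, so $t_z=0$, and $A^Tt_y=0$ forces $t_y=0$. ∎

### 4.2. Unblocking the primal-dual direction.

The next lemma shows that the Newton step can be steered exactly to any nearby point of $\mathcal F$.

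**LEMMA 2.** *Let $x,z>0$ have Newton point $(u,w,v)$, and suppose that $\theta_i:=\mu^+/(x_iz_i)\in[0,\frac12]$ for all $i$. Let $(u',w',v')\in\mathcal F$ satisfy*

$$
\epsilon_i:=\frac{u_i'-u_i}{x_i}+\frac{v_i'-v_i}{z_i}\ \ge\ -\frac1{12},\qquad i=1,\dots,n. \tag{5}
$$

*Then there are factors $s_i\ge\frac34$ with $|s_i-1|\le3|\epsilon_i|$ such that $(u',w',v')$ is the Newton point of $(Sx,Sz)$.*

*Proof.* By (4) we have $u_i'/x_i+v_i'/z_i=1+\theta_i+\epsilon_i$. Applying Lemma 1 to $(Sx,Sz)$, we therefore need $(1+\theta_i+\epsilon_i)/s_i=1+\theta_i/s_i^2$ for each $i$. This is equivalent to

$$
(s_i-1)\Big(1-\frac{\theta_i}{s_i}\Big)=\epsilon_i. \tag{6}
$$

For $s_i\ge\frac34$ the second factor is at least $\frac13$. Thus the left-hand side is at most $-\frac1{12}$ at $s_i=\frac34$, and it tends to $+\infty$ with $s_i$. By continuity (6) has a solution $s_i\ge\frac34$, and this solution satisfies $\frac13|s_i-1|\le|\epsilon_i|$. ∎

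As in [5], let $(\hat x,\hat y,\hat z)$ be a strictly feasible point, with

$$
0<\underline p\le\hat x_i,\hat z_i\le\bar p,\qquad i=1,\dots,n.
$$

The unblocking theorem now follows by steering towards this point.

**THEOREM 1.** *Suppose that* (1) *has a strictly feasible point as above, and set*

$$
L=\frac{\underline p}{36},\qquad C=\frac1{\underline p}\max\Big\{9b_u,\ \frac{12\,b_u^2\,\bar p}{\gamma\mu}\Big\}.
$$

*For every $0<l<L$, and every starting point and target satisfying* (3), *there is a step $(d_x,d_z)$ with $\|(d_x,d_z)\|\le Cl$ such that $x+d_x>0$, $z+d_z>0$ and*

$$
\begin{aligned}
x+d_x+\Delta x(x+d_x,\,z+d_z)&\ge le,\\
z+d_z+\Delta z(x+d_x,\,z+d_z)&\ge le.
\end{aligned}
$$

*Proof.* Let $(u,w,v)$ be the Newton point of $(x,z)$. By (3a) we have $\theta_i\in[0,\frac12]$. Put $\alpha=2l/\underline p<\frac1{18}$ and

$$
(u',w',v')=(1-\alpha)(u,w,v)+\alpha(\hat x,\hat y,\hat z)\in\mathcal F .
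$$

By (3b), every component of $u'$ and $v'$ is at least $-l+\alpha\underline p=l$. By (4), the quantities in (5) are

$$
\epsilon_i=\alpha\Big(\frac{\hat x_iz_i+\hat z_ix_i}{x_iz_i}-1-\theta_i\Big),
\qquad\text{so that}\qquad
-\frac1{12}<-\frac32\alpha\le\epsilon_i\le\frac{2b_u\bar p}{\gamma\mu}\,\alpha .
$$

Lemma 2 gives factors $s_i\ge\frac34$ for which $(Sx,Sz)$ has Newton point $(u',w',v')$. Take $(d_x,d_z)=(Sx-x,\,Sz-z)$. Then $\|(d_x,d_z)\|\le3b_u\|\epsilon\|\le Cl$. ∎

Theorem 1 contains [5, Theorem 1] together with its size bound. The threshold $L$ is explicit and does not depend on $\mu$, $\gamma$ or $b_u$. The new Newton point has margin $l$, compared with $l/8$ in the proof in [5]. The size constant obtained there is at least $20b_u^2(\bar p+b_u)/(\gamma\mu\underline p)$, which exceeds $C$ because $\gamma\mu\le b_u^2$. Moreover, each product $x_iz_i$ keeps at least $9/16$ of its value.

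### 4.3. Problems without a strictly feasible point.

The proof of Theorem 1 is complete, and this subsection is an extension of it. The strictly feasible point served only to supply a feasible point near the Newton point. Such a point is also supplied by Hoffman's error bound [6], which we use in the following form:

*If the polyhedron $P=\{\xi:M\xi=f,\ N\xi\ge0\}$ is nonempty, then there is $H>0$ such that, for all $l\ge0$, every $\xi$ with $M\xi=f$ and $N\xi\ge-le$ lies within distance $Hl$ of a point of $P$.*

**THEOREM 2.** *Make no feasibility assumption on* (1). *There are $L,C>0$, depending only on the problem data and on $\mu,\gamma,b_u$, with the following property. For every $0<l<L$, and every starting point and target satisfying* (3), *there is a step with $\|(d_x,d_z)\|\le Cl$ such that $(x+d_x,z+d_z)$ is positive and its Newton point is feasible.*

*Proof.* Let $P$ be the set of feasible points of $\mathcal F$, and suppose first that $P\ne\emptyset$. By (3b) and Hoffman's bound, some $(u',w',v')\in P$ lies within $Hl$ of the Newton point. By (3a), the quantities in (5) satisfy $|\epsilon_i|\le2Hb_ul/(\gamma\mu)$. Lemma 2 then gives the claim with

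$$
L=\frac{\gamma\mu}{24Hb_u},\qquad C=\frac{6Hb_u^2}{\gamma\mu}.
$$

Now suppose that $P=\emptyset$. Consider the set of $l$ for which some $(u,w,v)\in\mathcal F$ has $u,v\ge-le$. It is a projection of a polyhedron, hence closed, and it does not contain $0$. It therefore misses an interval $(0,L)$. For $l$ in this interval no starting point satisfies (3b), and the claim holds vacuously. ∎

### 4.4. Implementation.

Equation (6) is a quadratic whose roots have product $\theta_i\le\frac12<(\frac34)^2$. The factor in Lemma 2 is therefore the larger root,

$$
s_i=\tfrac12\Big(a_i+\sqrt{a_i^2-4\theta_i}\Big),\qquad a_i=1+\theta_i+\epsilon_i . \tag{7}
$$

Conversely, take any $s>0$ and define $\epsilon$ by (6). By Lemma 1, rescaling by $s$ changes the Newton point by the vector $(t_x,t_y,t_z)$ given by

$$
\begin{bmatrix}-Q-X^{-1}Z&A^T\\A&0\end{bmatrix}
\begin{bmatrix}t_x\\t_y\end{bmatrix}
=\begin{bmatrix}-Z\epsilon\\0\end{bmatrix},
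\qquad t_z=Z\epsilon-X^{-1}Zt_x . \tag{8}
$$

The matrix in (8) is that of the usual augmented system, and rescaling does not change it, since $(SX)^{-1}(SZ)=X^{-1}Z$. The exact effect of a rescaling thus costs one backsolve with the existing factorization. In this respect it resembles a centrality corrector [3], which also alters only the right-hand side of the complementarity equation.

As in [5], our construction needs a suitable feasible point, which is not normally available during a warmstart. We do not claim that it gives a practical algorithm.

## 5. Numerical example.

Consider the problem of minimizing $1.02\,x_1$ subject to $x_1+x_2=1$, $x\ge0$. Start from $x=z=e$, with $\mu=\gamma=b_u=1$ and $\mu^+=\frac14$. The Newton point has

$$
u=(-0.01,\ 1.01),\qquad v=(1.26,\ 0.24),
$$

so the step blocks and (3) holds with $l=0.01$.

The strictly feasible point $\hat x=(0.5,0.5)$, $\hat y=-0.5$, $\hat z=(1.52,0.5)$ gives $L=1/72>l$ and $\alpha=0.04$. The destination chosen in the proof of Theorem 1 has

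$$
u'=(0.0104,\ 0.9896),\qquad v'=(1.2704,\ 0.2504).
$$

Hence $\epsilon=(0.0308,-0.01)$, and (7) gives $s\approx(1.04054,\ 0.98661)$. From the starting point $x=z=s$, the full Newton step lands at $(u',v')$.

## 6. Conclusions.

Multiplying $x_i$ and $z_i$ by a common factor reduces the problem of prescribing the Newton point to $n$ independent scalar equations. This proves the unblocking theorem of Gondzio and Grothey, with its $\mathcal O(l)$ bound and explicit constants, without sensitivity analysis or a remainder estimate. With Hoffman's bound it also removes the assumption of strict feasibility. Whether the exact relation (8) leads to a useful warmstarting heuristic remains to be tested.
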